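\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rpool}{\mathcal{R}_{\mathrm{pool}}}
\newcommand{\Rbest}{\mathcal{R}_{\mathrm{best}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{\bf Personal Bests versus Pooled Records:\\ Exact Efficiency Bounds for\\ Randomly Sampled Athletes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ultimate record can be estimated from the personal bests of many athletes, or from the longer list obtained by pooling several records of each athlete. We compare the two for randomly sampled athletes. We work in the generalized Pareto limit model above a high threshold, with extreme value index $\gamma>-1/2$, a bounded number of records per athlete, and arbitrary dependence between these records. For the index, and for the endpoint when $\gamma<0$, we find the exact local asymptotic minimax risk over all estimators that use the pooled exceedances without the athletes' names. It equals the risk for the personal bests above the same threshold times an explicit factor. This factor is at least one, and it exceeds one whenever the standardized gaps between an athlete's records are random. The longer list is therefore the worse one. For smooth distributions of the gaps, with the first gap unbounded, the same holds when the dependence is known, and it extends to confidence bounds for the endpoint. The main tool is a general theorem on Poisson samples from models that are differentiable in quadratic mean: every summary that can be merged across subsamples is locally asymptotically normal, with the score projected on the linear statistics that the summary determines.
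\end{abstract}

\noindent{\it Keywords:} Declustering; endpoint estimation; extreme value statistics; heterogeneous data; local asymptotic normality.

\section{Introduction}

How fast can the 100 meters be run? Extreme value statistics answers this question by estimating the endpoint of a distribution of top performances. \cite{EM2008} did so from one observation per athlete, the personal best. \cite{EH2025} pool up to five records per athlete and apply an endpoint estimator to the largest values in the combined list. They obtain much tighter confidence bounds, which they attribute to the larger sample and to the heterogeneity of the athletes. In this paper we ask how much the additional records in such a list are worth.

The theory behind those bounds \citep{EH2023,HE2024} regards the athletes as fixed and models the tail of their average distribution. It is at least as natural to regard the athletes as a sample from a population, since it is partly chance which talents appear in a given period. The records of one athlete then form a dependent cluster, and we meet an old question of extreme value statistics: should one keep the cluster maxima only \citep{DS1990}, or use all exceedances \citep{FW2007}? Asymptotic variances of particular estimators that use all exceedances are known, for time series \citep{D2003} and for several dependent series \citep{EFHNZ2022,YMK2026}. Minimax bounds are known for independent data \citep{D2001}. We know of no earlier work that determines what the best estimator based on a pooled list can achieve.

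The answer is not obvious. The pooled list contains every personal best and many other observations with the same tail, although it does not say which is which. Its likelihood is a sum over all ways of assigning the records to athletes. For some dependence structures the assignment can be reconstructed, and the list then reveals the endpoint exactly.

We solve the problem in the generalized Pareto limit model, for $\gamma>-1/2$ and clusters of bounded size. For every dependence structure we compute the local asymptotic minimax risk for $\gamma$ and, if $\gamma<0$, for the endpoint. At a given threshold this risk is never below the asymptotic variance of maximum likelihood on the personal bests alone. It is strictly larger whenever the standardized gaps within a cluster are random (Theorem \ref{thm:main}). Under a regularity condition on these gaps, knowing the dependence does not help and the loss carries over to confidence bounds. Under the same condition, every regular pooled estimator of the endpoint can be imitated locally from the personal bests, with bias and standard deviation divided by a common factor of at least one (Theorem \ref{thm:regular}).

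These results rest on a general description of the information that survives pooling (Theorem \ref{thm:general}). \cite{LY1988} showed that local asymptotic normality is preserved when each observation is coarsened separately; here all observations are merged. The closest result we know is that of \cite{HLP2020}. They expand the conditional mean of a linear statistic of i.i.d.\ pairs given the two unmatched samples, assuming a square integrable density and a spectral gap. Our theorem needs no such conditions and applies to any summary that can be merged. Its proof compares a sum with a partial sum through an orthogonal expansion, an idea that we take from \cite{DKS2001} and \cite{ABBN2004}. The explicit form of the risk comes from the spectral factorization of classical prediction theory.

Section 2 sets up the model and Section 3 states the results. Section 4 relates them to the 100 meters, and Section 5 concludes. All proofs are in the Appendix.

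\section{The Records of Randomly Sampled Athletes}\label{sec:model}

Each athlete has at most $m$ records, measured so that larger is better. Different athletes are independent and identically distributed. We assume nothing about the dependence between the records of one athlete; they may, for instance, be the best $m$ seasons of a longer career.

Let $x_0$ be a high threshold, and consider an athlete whose personal best exceeds $x_0$. Under a multivariate domain of attraction condition, with one normalization for all records, the excesses of this athlete over $x_0$ are approximately the positive values among
\begin{equation}\label{model}
y_\theta(Z-S_1),\ldots,y_\theta(Z-S_m),\qquad y_\theta(z)=\sigma\,\frac{e^{\gamma z}-1}{\gamma};
\end{equation}
see \citet[Section 4]{RSW2018}. Here $Z$ is standard exponential and independent of the vector $S$ of \emph{gaps}, $0=S_1\le S_2\le\cdots\le S_m\le\infty$. Expressions at $\gamma=0$ are read as limits. An infinite gap stands for a record that is missing or not extreme, and we put $S_2=\infty$ if $m=1$. The law $Q$ of $S$ is arbitrary.

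We take \eqref{model} as our model, and call the positive values in it a \emph{cluster}. The number of clusters is Poisson with mean $\beta k$, where $k\to\infty$. This is the usual approximation of the binomial number of athletes who exceed $x_0$. The parameter is $\theta=(\beta,\sigma,\gamma)$. For $\gamma<0$ the ultimate record is
\[
x^*=x_0+\tau,\qquad \tau=-\sigma/\gamma .
\]
This is the endpoint of the population. \cite{EH2025} use the best of the individual endpoints, and assume that its distance to the limiting endpoint is negligible.

We compare two data sets. The list of \emph{personal bests} consists of the maximum of each cluster. The \emph{pooled list} consists of all points of all clusters, in increasing order and without names. The expected numbers of excesses larger than $y$ in the two lists are
\begin{equation}\label{mean}
\beta k\,(1+\gamma y/\sigma)_+^{-1/\gamma}\quad\text{and}\quad c\,\beta k\,(1+\gamma y/\sigma)_+^{-1/\gamma},\qquad c=\E\sum_{j=1}^m e^{-S_j}\in[1,m].
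\end{equation}
So the lists have the same scale, index and endpoint, and the pooled list is on average $c$ times as long.

If $Q$ is known and singular, the pooled list can be extremely informative. Let $\gamma<0$, $m=2$ and $S_2=1$. The two excesses of an athlete then satisfy $\tau-y_2=e^{-\gamma}(\tau-y_1)$. This exact affine relation can be found in a long list, and it gives $\gamma$ and $\tau$ without error. We exclude this effect in two ways. In Theorem \ref{thm:main}, $Q$ is arbitrary but known only approximately. In Theorem \ref{thm:regular}, $Q$ is known exactly but is \emph{regular}, by which we mean the following.
\begin{enumerate}[(a)]
\item $Q(S_2>x)>0$ for all $x<\infty$.
\item For $r=1,\ldots,m$, on the event that exactly $r$ of the $Z-S_j$ are positive, these values have a Lebesgue subdensity $q_r$. When $q_r$ is extended symmetrically to $(0,\infty)^r$, its square root is weakly differentiable, and
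\[
\int_{(0,\infty)^r} e^{\delta\max_i z_i}\,|\nabla\sqrt{q_r}(z)|^2\,dz<\infty\quad\text{for all }\delta<1 .
\]
\end{enumerate}
Adding a little independent Gaussian noise to each record, on the scale of $Z$, makes any $Q$ regular (Lemma \ref{lem:smooth}).

\section{Efficiency Bounds in a General Framework}

\subsection{What Remains when the Names are Removed}\label{sec:general}

In this subsection $\mu$ is any finite measure on a Borel space, and $\eta_k$ is a Poisson process with intensity $k\mu$. For $\phi\in L^2(\mu)$, with norm $\|\phi\|_\mu$, let $\eta_k(\phi)$ be the sum of $\phi$ over the points of $\eta_k$, and put
\[
\G_k(\phi)=k^{-1/2}\{\eta_k(\phi)-k\mu(\phi)\}.
\]
A sequence of finite measures $\mu_k$ has \emph{score} $\ell\in L^2(\mu)$ if
\[
\int\Big\{\sqrt k\,\big(\sqrt{d\mu_k}-\sqrt{d\mu}\big)-\tfrac12\ell\sqrt{d\mu}\Big\}^2\to0 .
\]
We call a measurable statistic $\Sigma$ \emph{mergeable} if $\Sigma(\eta+\eta')=\Sigma(\eta)\oplus\Sigma(\eta')$ for some measurable operation $\oplus$ and all finite point configurations $\eta,\eta'$. The pooled list is a mergeable statistic of the process of clusters. Define
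\[
\cA=\{\phi\in L^2(\mu):\ \eta_1(\phi)\text{ is almost surely equal to a measurable function of }\Sigma(\eta_1)\}.
\]
This is a closed subspace of $L^2(\mu)$. Let $\Pi$ be the orthogonal projection onto it.

\begin{thm}\label{thm:general}
Let $\Sigma$ be mergeable and let $\mu_k$ have score $\ell$. Write $P_k$ and $P_k'$ for the laws of $\Sigma$ under the intensities $k\mu$ and $k\mu_k$. Then $P_k'$ is contiguous to $P_k$, and under $P_k$,
\begin{equation}\label{lan}
\log\frac{dP_k'}{dP_k}=\G_k(\Pi\ell)-\tfrac12\|\Pi\ell\|_\mu^2+o_P(1).
\end{equation}
If the scores of two sequences have the same projection, then the total variation distance between the two laws of $\Sigma$ tends to zero.
\end{thm}

Thus a mergeable summary may be a very complicated object, but to first order it is worth only the linear statistics that it determines exactly. For the pooled list and a regular $Q$, these turn out to be the sums $\sum g(y)$ over all records $y$ in the list.

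\subsection{Exact Risks for the Two Lists}

We return to the model of Section \ref{sec:model}. Fix $Q$ and $\theta_0=(1,1,\gamma_0)$; the values $\beta=\sigma=1$ only fix $k$ and the unit of measurement. The local asymptotic minimax risk for a parameter $\psi(\theta)$ is
\begin{equation}\label{risk}
\inf_{\cN}\ \liminf_{k\to\infty}\ \inf_{T}\ \sup_{(\theta,Q')\in\cN}\ k\,\E_{\theta,Q'}\{T-\psi(\theta)\}^2 ,
\end{equation}
where $\cN$ runs over the neighborhoods of $(\theta_0,Q)$, with the weak topology for laws on $[0,\infty]^m$. We write $\Rpool(\psi)$ if $T$ runs over all functions of the pooled list, and $\Rbest(\psi)$ if it runs over all functions of the personal bests. Put
\[
D_S(w)=\sum_{j=1}^m e^{-(1/2+w)S_j},\quad \operatorname{Re}w\ge0,\qquad f(\omega)=\E\,|D_S(i\omega)|^2,\quad\omega\in\R,
\]
where infinite gaps contribute zero, and
\begin{equation}\label{rho}
\rho(a)=\frac1{c^2}\exp\Big\{\frac1\pi\int_{-\infty}^\infty\frac{a}{a^2+\omega^2}\,\log f(\omega)\,d\omega\Big\},\qquad a>0 .
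\end{equation}

\begin{thm}\label{thm:main}
In the model of Section \ref{sec:model}, let $\gamma_0>-1/2$ and let $Q$ be arbitrary. Then
\[
\Rbest(\gamma)=(1+\gamma_0)^2,\qquad \Rpool(\gamma)=\rho(\tfrac12)\,\Rbest(\gamma).
\]
If $-1/2<\gamma_0<0$, then
\[
\Rbest(\tau)=\frac{(1+\gamma_0)^2(1+2\gamma_0)}{\gamma_0^4},\qquad \Rpool(\tau)=\rho(\tfrac12+\gamma_0)\,\Rbest(\tau).
\]
For $0<a\le1/2$ we have
\begin{equation}\label{ineq}
\rho(a)\ \ge\ \frac{\E\{D_S(a)^2\}}{c^2}\ \ge\ 1,
\end{equation}
and $\rho(a)>1$ if $Q$ is not a point mass. The maximum of $\rho(1/2)$ over all $Q$ is $(m+1)^2/(4m)$.
\end{thm}

The values of $\Rbest$ are classical. They are the asymptotic variances of the maximum likelihood estimators \citep{S1987,DFH2004}, which need no knowledge of $Q$. The new statements are those about $\Rpool$ and $\rho$. The pooled estimators that approach $\Rpool$ in our proof are tuned to $(\theta_0,Q)$, and serve only to show that the bound is exact.

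The lower bound uses only those $Q'$ that arise from $Q$ by adding independent noise to each record. This operation keeps records that are i.i.d.\ given the athlete of that form. The bound therefore does not rely on unusual dependence.

For $-1/2<\gamma_0<0$ the proof gives the risk for every smooth function $\psi$ of $(\gamma,\tau)$. It is the delta method variance of maximum likelihood on the personal bests, after the errors in $\gamma$ and $\tau$ have been multiplied by $\rho(1/2)^{1/2}$ and $\rho(1/2+\gamma_0)^{1/2}$. Since these errors are correlated, pooling can help for other parameters, such as $\sigma$; see Section \ref{sec:example}. So the pooled list is not simply a noisy version of the personal bests. It loses for the two parameters that govern extrapolation far into the tail.

\subsection{Confidence Bounds and Bias}

For $t\in\R^3$ let $\theta_{k,t}=\theta_0+t/\sqrt k$, and let $\tau_{k,t}$ be the corresponding value of $\tau$. To allow for bias, let $b$ be a bounded measurable function on $(0,\infty)$. We write $P_{k,t,b}$ for the model with parameter $\theta_{k,t}$ in which the intensity of a cluster with maximum $y$ is multiplied by $1+b(y)/\sqrt k$. This changes the distribution of the personal bests and leaves the law of the gaps as it is. The usual second order term, a multiple of a positive power of the survival function, is one such $b$. Let $\Phi$ be the standard normal distribution function.

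\begin{thm}\label{thm:regular}
Let $Q$ be regular and $\gamma_0>-1/2$. In the statements about $\tau$, let also $\gamma_0<0$.
\begin{enumerate}[(i)]
\item The risks in Theorem \ref{thm:main} are unchanged if $Q'=Q$ is held fixed in \eqref{risk}.
\item Let $U_k$ be a function of the pooled list with $\liminf_k P_{k,t,0}(U_k\ge\tau_{k,t})\ge1-\alpha$ for all $t$, where $0<\alpha<1$. Then, for all $x>0$,
\begin{equation}\label{cb}
\liminf_{k\to\infty}P_{k,0,0}\big\{\sqrt k\,(U_k-\tau_{k,0})>x\big\}\ \ge\ \Phi\Big(\Phi^{-1}(1-\alpha)-\frac{x}{\Rpool(\tau)^{1/2}}\Big).
\end{equation}
\item Put $\kappa=\E D_S(1/2+\gamma_0)/c$. For every estimator $T_k$ of $\tau$ based on the pooled list there is a randomized estimator $T_k'$ based on the personal bests, which may depend on $(\theta_0,Q)$, with the following property. Whenever $b$ and the law of $W$ are such that
\[
\sqrt k\,(T_k-\tau_{k,t})\xrightarrow{d}W\quad\text{under }P_{k,t,b}\text{ for all }t,
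\]
we have
\[
\sqrt k\,(T_k'-\tau_{k,t})\xrightarrow{d}W/\kappa\quad\text{under }P_{k,t,b}\text{ for all }t.
\]
Here $\kappa\ge1$, with strict inequality if $Q(S_2<\infty)>0$. The same statement holds for estimators of $\gamma$, with $\kappa$ replaced by $1$.
\end{enumerate}
\end{thm}

An upper bound on the ultimate speed is a lower bound on the ultimate time. For the Wald bound from maximum likelihood on the personal bests, the probability in \eqref{cb} converges to the right-hand side with $\Rbest(\tau)$ in place of $\Rpool(\tau)$. Hence, if $Q$ is regular and not a point mass, every valid pooled bound is more likely to overshoot by any given margin. Part (iii) places no restriction on the number of exceedances that $T_k$ uses. It therefore covers estimators that trade bias against variance.

\section{Ultimate 100-Meter Records}

We now illustrate the results for athletes who each have $m$ records, drawn independently from the athlete's own distribution. This is the model of \cite{EH2025}, with equal numbers of records and with the athletes sampled at random. We use their published summaries and do not reanalyze the data.

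\subsection{Sampling the Athletes Reverses the Variance Reduction}

Let $F_1,F_2,\ldots$ be the distributions of the athletes, forming a Poisson process. Consider the sum of a function $g$ over all records, where $g$ vanishes below the threshold. Given the athletes, its variance is $m\sum_i\{F_i(g^2)-F_i(g)^2\}$. Its conditional mean has variance $m^2\,\E\sum_iF_i(g)^2$. Relative to i.i.d.\ data, the expected conditional variance and the total variance are therefore multiplied by
\[
1-\Delta\quad\text{and}\quad 1+(m-1)\Delta,\qquad \Delta=\frac{\E\sum_iF_i(g)^2}{\E\sum_iF_i(g^2)} .
\]
The first factor is the variance reduction for fixed athletes. The second is the design effect of cluster sampling; see \cite{N2026} for exceedance indicators.

For the sprint data, \cite{EH2025} report $\Delta\approx0.35$. With $m=5$ the two factors are $0.65$ and $2.4$. For an asymptotically linear estimator and sampled athletes, a nominal 95\% bound based on the first factor thus has asymptotic coverage $\Phi(1.645\sqrt{0.65/2.4})\approx0.80$. There is no conflict with the theory for fixed athletes. That theory neglects the deviation of their average distribution from the limiting tail, and for sampled athletes this deviation is of the same order as the standard error.

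\subsection{Three Times as Many Exceedances Can Be Worth Less}\label{sec:example}

On the scale of $Z$, let the talents $w\in\R$ have intensity proportional to $e^{-w}$. An athlete's records are $w-\varepsilon_1,\ldots,w-\varepsilon_m$, with independent standard exponential $\varepsilon_j$. The heterogeneity function of \cite{EH2025} is then
\[
\lambda(u)=2\int_0^\infty e^{-w}(1-e^{-w})(1-ue^{-w})\,dw=1-u/3,\qquad 0<u\le1 .
\]
This resembles their estimates, which are almost linear with $\lambda(1)$ equal to $0.63$ for men and $0.64$ for women.

By lack of memory, $S_2,\ldots,S_m$ are the order statistics of $m-1$ standard exponential variables. Each $\log q_r$ is Lipschitz, so $Q$ is regular. Direct calculation gives $c=(m+1)/2$ and
\[
f(\omega)=c\,\frac{2m+1/4+\omega^2}{9/4+\omega^2},\qquad 
\rho(a)=\frac1c\Big(\frac{a+\sqrt{2m+1/4}}{a+3/2}\Big)^2 .
\]
Take $m=5$ and $\gamma_0=-0.2$, the estimate for men. Table \ref{tab} compares the asymptotic variances for the endpoint. The entries for the moment estimator use the formulas for $\sigma^2_{\rm iid}$ and $\Delta$ in \cite{EH2025}, which give $\Delta=0.49$ in this example.

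\begin{table}[h]
\centering
\caption{Relative asymptotic variances for the endpoint, at a common threshold}\label{tab}
\medskip
\begin{tabular}{lccc}\hline
& Exceedances & Best possible & Moment estimator\\ \hline
Personal bests & $k$ & 1.00 & 1.64\\
Pooled list & $3k$ & 1.26 & 1.62\\ \hline
\end{tabular}
\end{table}

Pooling triples the number of exceedances. It improves the moment estimator by one percent, and it raises the smallest attainable variance by 26 percent. For $\gamma$ the increase is 14 percent. For $\sigma$ pooling helps slightly: the risks are $1.58$ for the pooled list and $1.60$ for the personal bests.

\section{Summary and Conclusion}

For randomly sampled athletes, in the generalized Pareto limit model with $\gamma>-1/2$ and a bounded number of records each, we have found the exact local minimax risks for the index and the endpoint based on a pooled list. They are never smaller than those based on the personal bests above the same threshold, and they are larger whenever the gaps are random. Nothing in the argument is specific to sports. The clusters may equally be storms, families, or simultaneous readings at several stations.

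The result has three limits. It does not cover $\gamma\le-1/2$. It is a first order result, so it says nothing about thresholds at which the law of the gaps still changes appreciably with the level, and at which cluster maxima may fit the generalized Pareto distribution less well than all exceedances do \citep{FW2007,ET2012}. Finally, it does not bound estimators that use the names. For a regular gap distribution, it shows that any estimator of the ultimate record that improves on the personal bests, in the sense of \eqref{risk} and from the same exceedances, has to use who ran which time.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:general}}

We use the notation of Section \ref{sec:general}, and let $\cF_k$ be the $\sigma$-field generated by $\Sigma(\eta_k)$. The space $\cA$ is the kernel of the bounded linear map
\[
J\phi=\G_1(\phi)-\E\{\G_1(\phi)\mid\cF_1\},
\]
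so it is closed. The laws of $\eta_k$ and $\eta_1$ are equivalent. Hence for $\phi\in\cA$ the variable $\G_k(\phi)$ is $\cF_k$-measurable, up to a null set, for every $k$.

We need the Fock space identity \citep[Theorem 1.1]{LP2011}. For a square integrable $F(\eta_k)$, let $\nabla_xF(\eta)=F(\eta+\delta_x)-F(\eta)$ and $a_n(x_1,\ldots,x_n)=\E\,\nabla_{x_1}\cdots\nabla_{x_n}F(\eta_k)$. Then
\begin{equation}\label{fock}
\var F(\eta_k)=\sum_{n\ge1}\frac{k^n}{n!}\,\|a_n\|^2_{\mu^n},
\end{equation}
and the corresponding bilinear identity holds for covariances.

\begin{lem}\label{lem:mean}
If $\phi\perp\cA$, then $\epsilon_k:=\var\E\{\G_k(\phi)\mid\cF_k\}\to0$.
\end{lem}

\begin{proof}
Let $k>1$. Let $F(\eta_k)=\E\{\G_k(\phi)\mid\cF_k\}$, written as a function of $\Sigma(\eta_k)$, and put $\phi_k=\sqrt k\,a_1$. By \eqref{fock} and its bilinear form,
\[
\|\phi_k\|_\mu^2\le\epsilon_k\le\|\phi\|_\mu^2,\qquad \epsilon_k=\cov\{F(\eta_k),\G_k(\phi)\}=\mu(\phi_k\phi).
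\]
Write $\eta_k=\eta_1+\eta'$, with $\eta'$ an independent Poisson process of intensity $(k-1)\mu$, and let $H(\eta_1)=\E\{F(\eta_1+\eta')\mid\eta_1\}$. Since $\Sigma$ is mergeable, $H(\eta_1)$ is $\cF_1$-measurable. It has mean zero and, by Fubini's theorem, the same kernels $a_n$ as $F(\eta_k)$. So \eqref{fock}, applied first to $\eta_1$ and then to $\eta_k$, gives
\[
\E(J\phi_k)^2\le\E\{\sqrt k\,H(\eta_1)-\G_1(\phi_k)\}^2=k\sum_{n\ge2}\frac{\|a_n\|^2_{\mu^n}}{n!}\le\frac{\epsilon_k}{k}\to0 .
\]
Every weak limit point of the bounded family $\phi_k$ therefore lies in the kernel $\cA$ of $J$, and is orthogonal to $\phi$. Hence $\epsilon_k=\mu(\phi_k\phi)\to0$.
\end{proof}

\begin{lem}\label{lem:clt}
Let $\phi\perp\cA$, let $\xi$ be standard normal, and let $H$ be bounded and Lipschitz. Then $\E\{H(\G_k(\phi))\mid\cF_k\}\to\E H(\|\phi\|_\mu\,\xi)$ in $L^1$.
\end{lem}

\begin{proof}
Fix $l>0$ and let $n=\lfloor k/l\rfloor$. Write $\eta_k=\zeta_1+\cdots+\zeta_n+\zeta'$, with independent Poisson processes $\zeta_i$ of intensity $l\mu$ and $\zeta'$ of intensity $(k-nl)\mu$. The $\sigma$-field $\mathcal G$ generated by $\Sigma(\zeta_1),\ldots,\Sigma(\zeta_n)$ and $\zeta'$ contains $\cF_k$. With $d_i=\zeta_i(\phi)-\E\{\zeta_i(\phi)\mid\Sigma(\zeta_i)\}$,
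\[
\E\Big\{\G_k(\phi)-k^{-1/2}\sum_{i=1}^nd_i\Big\}^2\le\epsilon_l+l\|\phi\|_\mu^2/k .
\]
Given $\mathcal G$, the $d_i$ are independent and centered. By the law of large numbers, the conditional variance of $k^{-1/2}\sum d_i$ tends in probability to $\|\phi\|_\mu^2-\epsilon_l$. The conditional Lindeberg sums tend to zero in mean, because the $d_i$ are identically distributed and square integrable. The Lindeberg theorem now gives
\[
\E\Big\{H\Big(k^{-1/2}\sum_{i=1}^nd_i\Big)\,\Big|\,\mathcal G\Big\}\to\E H\big((\|\phi\|_\mu^2-\epsilon_l)^{1/2}\xi\big)
\]
in probability, and hence in $L^1$. Take conditional expectations given $\cF_k$, then let $l\to\infty$ and use Lemma \ref{lem:mean}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\Lambda_k$ be the likelihood ratio of the whole process, and put $w_k=(d\mu_k/d\mu)^{1/2}-1$. Then $\sqrt k\,w_k\to\ell/2$ in $L^2(\mu)$, and the singular part of $\mu_k$ has mass $o(1/k)$. It follows that the maximum of $|w_k|$ over the points of $\eta_k$ is $o_P(1)$, and that $\eta_k(w_k^2)\to\|\ell\|_\mu^2/4$ in probability. A Taylor expansion gives
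\[
\log\Lambda_k=\eta_k\big(2\log(1+w_k)\big)-k\mu(2w_k+w_k^2)+o(1)=\G_k(\ell)-\tfrac12\|\ell\|_\mu^2+o_P(1).
\]
The limit law of $\Lambda_k$ has mean one, and $\E\Lambda_k\le1$. So $\Lambda_k$ is uniformly integrable and $\E\Lambda_k\to1$. This proves contiguity, and shows that $dP_k'/dP_k-\E(\Lambda_k\mid\cF_k)\to0$ in $L^1$.

Put $\phi=\ell-\Pi\ell$ and
\[
\Lambda_k'=\exp\{\G_k(\Pi\ell)-\tfrac12\|\Pi\ell\|_\mu^2\},\qquad\Lambda_k''=\exp\{\G_k(\phi)-\tfrac12\|\phi\|_\mu^2\}.
\]
Then $\Lambda_k=\Lambda_k'\Lambda_k''+o_P(1)$. By uniform integrability and tightness,
\[
\lim_{M\to\infty}\limsup_{k\to\infty}\E\,|\Lambda_k-(\Lambda_k'\wedge M)(\Lambda_k''\wedge M)|=0 .
\]
The variable $\Lambda_k'$ is $\cF_k$-measurable. By Lemma \ref{lem:clt}, $\E(\Lambda_k''\wedge M\mid\cF_k)$ converges in $L^1$ to a constant, and this constant tends to one as $M\to\infty$. Hence $\E(\Lambda_k\mid\cF_k)=\Lambda_k'+o_P(1)$, which gives \eqref{lan}.

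If two scores have the same projection, the two likelihood ratios of $\Sigma$ are uniformly integrable and differ by $o_P(1)$. Their $L^1$ distance tends to zero, and so do the masses of the singular parts.
\end{proof}

\subsection{A Factorization}

In this subsection $Q$ is arbitrary. From now on $k\mu_\theta$ is the intensity of the clusters, $\mu=\mu_{\theta_0}$, and $\Sigma$ is the pooled list. Let $z_\theta$ be the inverse of $y_\theta$. We identify a function $g(z)$ with the function $g(z_{\theta_0}(y))$ of the excess $y$, taken to be zero at and beyond the endpoint under $\theta_0$.

Let $\cH=L^2((0,\infty),e^{-z}dz)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Functions in $\cH$ are set to zero on $[-\infty,0]$. For a cluster $C$ and a gap vector $S$, put
\[
Ag(C)=\sum_{z\in C}g(z),\qquad A_Sg(z)=\sum_{j=1}^mg(z-S_j),
\]
so that $\|Ag\|_\mu^2=\E\|A_Sg\|^2$. Let $e_w(z)=e^{(1/2-w)z}$ and $\hat g(w)=\int_0^\infty g(z)e_w(z)e^{-z}dz$. By the Paley--Wiener theorem, $g\mapsto\hat g$ identifies the complexification of $\cH$ with the Hardy space $H^2$ of the right half-plane, and $\|g\|^2=(2\pi)^{-1}\int|\hat g(i\omega)|^2d\omega$. Since $\widehat{A_Sg}=D_S\,\hat g$,
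\begin{equation}\label{spectral}
\|Ag\|_\mu^2=\frac1{2\pi}\int f(\omega)\,|\hat g(i\omega)|^2\,d\omega .
\end{equation}

Let $\pi_a(d\omega)=a\,d\omega/\{\pi(a^2+\omega^2)\}$. We use three standard facts about the half-plane \citep[Chapter II]{G2007}. First, a bounded analytic $D$ satisfies $\log|D(a)|\le\int\log|D(i\omega)|\,\pi_a(d\omega)$. Second, if $f$ is bounded and $\log f$ is $\pi_1$-integrable, there is a bounded outer function $h$ with $|h(i\omega)|^2=f(\omega)$ almost everywhere and $\log|h(a)|^2=\int\log f\,d\pi_a$. Third, for such $h$ the space $hH^2$ is dense in $H^2$ (Beurling's theorem).

In our case $f\le m^2$. By Jensen's inequality and the first fact, $\int\log f\,d\pi_a\ge\E\log D_S(a)^2\ge0$. So $h$ exists. As $f$ is even, we can take $h$ positive on $(0,\infty)$, and then $\rho(a)=h(a)^2/c^2$. Define $B:\cH\to\cH$ by $\widehat{Bg}=h\hat g$. This operator is bounded and has dense range, and
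\begin{equation}\label{B}
\|Bg\|=\|Ag\|_\mu,\qquad B^*e_w=h(w)\,e_w\quad(w>0).
\end{equation}

\begin{lem}\label{lem:ineq}
The statements about $\rho$ in the last two sentences of Theorem \ref{thm:main} hold.
\end{lem}

\begin{proof}
Choose $g_n$ with $Bg_n\to h(a)e_a$. Then $\hat g_n(w)\to h(a)\hat e_a(w)/h(w)$ for $w>0$, and in particular $\hat g_n(a)\to\|e_a\|^2$. Since $\langle A_Sg_n,e_a\rangle=D_S(a)\hat g_n(a)$,
\begin{equation}\label{square}
\E\,\|A_Sg_n-D_S(a)e_a\|^2\to\big[h(a)^2-\E\{D_S(a)^2\}\big]\,\|e_a\|^2 .
\end{equation}
This proves the first inequality in \eqref{ineq}. The second follows from $\E D_S(a)\ge\E D_S(1/2)=c$.

Suppose that $\rho(a)=1$. Then $D_S(a)=c=h(a)$ almost surely, and the limit in \eqref{square} is zero. Taking inner products with $e_w$ gives $D_S(w)\hat g_n(w)\to c\,\hat e_a(w)$ in $L^2(Q)$. As $\hat e_a(w)=1/(a+w)\neq0$, we get $D_S(w)=h(w)$ almost surely, simultaneously for all rational $w>0$. By uniqueness of Laplace transforms, $S$ is almost surely constant.

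Finally, let $N\in\{1,\ldots,m\}$ be the size of a cluster, so that $\E N=c$. By Jensen's inequality and $(N-1)(m-N)\ge0$,
\[
h(\tfrac12)^2\le\int f\,d\pi_{1/2}=\E\sum_{i,j}e^{-\max(S_i,S_j)}=\E N^2\le(m+1)c-m\le\frac{(m+1)^2}{4m}\,c^2 .
\]
Equality holds throughout if $S_m=0$ with probability $1/(m+1)$ and $S_2=\infty$ otherwise.
\end{proof}

Let $\gamma_0>-1/2$, and let $s_t\in\cH$ be the derivative at $\theta_0$, in the direction $t=(t_1,t_2,t_3)$, of the log intensity of the personal bests. Write $\dot\psi(t)$ for the derivative of a parameter $\psi$, so that $\dot\gamma(t)=t_3$ and, for $\gamma_0\neq0$, $\dot\tau(t)=t_3/\gamma_0^2-t_2/\gamma_0$. Differentiating the generalized Pareto density gives
\begin{equation}\label{scores}
s_t(z)=\begin{cases}
t_1-t_2+\dot\gamma(t)\,z/\gamma_0+(1+\gamma_0)\,\dot\tau(t)\,(e^{-\gamma_0z}-1),&\gamma_0\ne0,\\
t_1+t_2(z-1)+\dot\gamma(t)\,(z^2/2-z),&\gamma_0=0 .
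\end{cases}
\end{equation}

\begin{lem}\label{lem:tri}
Let $K$ be a bounded operator on $\cH$ with $Ke_w=\chi(w)e_w$ and $\chi(w)>0$ for all $w>0$. Then $Ks_t=s_{t'}$ for a linear bijection $t\mapsto t'$ of $\R^3$. Moreover $\dot\gamma(t')=\chi(1/2)\dot\gamma(t)$ and, if $\gamma_0\ne0$, $\dot\tau(t')=\chi(1/2+\gamma_0)\dot\tau(t)$.
\end{lem}

\begin{proof}
The functions $s_t$ form the span of $1,z,e^{-\gamma_0z}$, or of $1,z,z^2$ if $\gamma_0=0$. We have $e_{1/2}=1$ and $e_{1/2+\gamma_0}=e^{-\gamma_0z}$. The map $w\mapsto e_w\in\cH$ is smooth, and hence so is $\chi$. Differentiating $Ke_w=\chi(w)e_w$ at $w=1/2$ shows that $Kz^n-\chi(1/2)z^n$ is a polynomial of degree less than $n$. So $K$ is triangular in these bases, with a positive diagonal. Now compare coefficients in \eqref{scores}.
\end{proof}

Apply the lemma to $K=B^*/c$, and let $L$ be the inverse of the resulting bijection. Then
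\begin{equation}\label{L}
c\,s_t=B^*s_{Lt},\qquad\dot\gamma(t)=\rho(\tfrac12)^{1/2}\,\dot\gamma(Lt),\qquad\dot\tau(t)=\rho(\tfrac12+\gamma_0)^{1/2}\,\dot\tau(Lt).
\end{equation}
Define
\[
V_Q(\psi)=\sup_{t\ne0}\frac{\dot\psi(t)^2}{\|s_{Lt}\|^2},\qquad V_0(\psi)=\sup_{t\ne0}\frac{\dot\psi(t)^2}{\|s_t\|^2}.
\]
The score for $\beta$ is orthogonal to those for $\sigma$ and $\gamma$. The inverse Fisher information for $(\sigma,\gamma)$ has diagonal entries $2(1+\gamma_0)$ and $(1+\gamma_0)^2$ and off-diagonal entry $-(1+\gamma_0)$ \citep{S1987}. So $V_0(\gamma)$ and $V_0(\tau)$ are the values given for $\Rbest$ in Theorem \ref{thm:main}. By \eqref{L},
\begin{equation}\label{V}
V_Q(\gamma)=\rho(\tfrac12)\,V_0(\gamma),\qquad V_Q(\tau)=\rho(\tfrac12+\gamma_0)\,V_0(\tau).
\end{equation}
In the same way, if $\gamma_0<0$ and $\psi$ is a smooth function of $(\gamma,\tau)$, then $V_Q(\psi)$ is the delta method variance described after Theorem \ref{thm:main}.

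\subsection{Regular Gap Distributions}

\begin{lem}\label{lem:dqm}
If $Q$ is regular and $\gamma_0>-1/2$, then $\mu_{\theta_{k,t}}$ has a score $\ell_t$, which is linear in $t$.
\end{lem}

\begin{proof}
For $\phi\in L^2((0,\infty)^r)$ put
\[
\mathcal U_\theta\phi(y)=\phi(z_\theta(y_1),\ldots,z_\theta(y_r))\prod_{i=1}^rz_\theta'(y_i)^{1/2},
\]
and let this be zero if some $y_i$ is at or beyond the endpoint. The map $\mathcal U_\theta$ is an isometry. The square root of the density of $\mu_\theta$ on clusters of size $r$ is $\sqrt\beta\,\mathcal U_\theta\sqrt{q_r}$. It suffices to show that $\theta\mapsto\mathcal U_\theta\sqrt{q_r}$ is continuously differentiable in $L^2$ near $\theta_0$.

First let $\phi$ be the restriction of a function in $C_c^\infty(\R^r)$. Then $\mathcal U_\theta\phi(y)$ is smooth in $(\theta,y)$, with support bounded locally uniformly in $\theta$. Its partial derivatives in $\sigma$ and $\gamma$ are
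\[
\mathcal U_\theta\Big(\sum_{i=1}^r\big\{v(z_i)\,\partial_i\phi+\tfrac12v'(z_i)\,\phi\big\}\Big),
\]
where $v(z)=-(1-e^{-\gamma z})/(\gamma\sigma)$ for $\sigma$, and $v(z)=-\int_0^z(1-e^{-\gamma x})\gamma^{-1}dx$ for $\gamma$. Choose $\delta$ with $\max(-2\gamma_0,0)<\delta<1$. Near $\theta_0$, $|v(z)|+|v'(z)|$ is bounded by a constant times $e^{\delta z/2}$. So the derivatives are bounded in $L^2$ by a constant times $\|\phi\|_*$, where
\[
\|\phi\|_*^2=\int e^{\delta\max_iz_i}(\phi^2+|\nabla\phi|^2)\,dz .
\]
We have $\|\sqrt{q_r}\|_*<\infty$, by (b) and because the maximum of a cluster is standard exponential. By cutting off, reflecting in the coordinate hyperplanes and mollifying, we find such smooth $\phi_n$ with $\|\phi_n-\sqrt{q_r}\|_*\to0$. The maps $\theta\mapsto\mathcal U_\theta\phi_n$ and their derivatives then converge uniformly near $\theta_0$. Their limit is therefore continuously differentiable.
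\end{proof}

The case $m=1$, which is regular, shows that $s_t$ is the score of the personal bests.

\begin{lem}\label{lem:info}
If $Q$ is regular and $\gamma_0>-1/2$, then $\cA=\{Ag:g\in\cH\}$, and
\begin{equation}\label{proj}
\mu(\ell_t\,Ag)=c\,\langle s_t,g\rangle\quad(g\in\cH),\qquad\|\Pi\ell_t\|_\mu=\|s_{Lt}\| .
\end{equation}
\end{lem}

\begin{proof}
Clearly $Ag\in\cA$ for $g\in\cH$. Conversely, let $\eta_1(\phi)=F(\Sigma(\eta_1))$ almost surely, and put $g(z)=\phi(\{z\})$. The event that $\eta_1$ consists of one cluster shows that $\phi=F$ $\mu$-almost everywhere. By (a), $q_1(z)=e^{-z}Q(S_2\ge z)$ is positive. So the event that $\eta_1$ consists of $r$ clusters of size one shows that $F(\{z_1,\ldots,z_r\})=\sum_ig(z_i)$ Lebesgue almost everywhere. Since the densities $q_r$ exist, $\phi=Ag$ $\mu$-almost everywhere.

It remains to show that $g\in\cH$. Let $\|\cdot\|_x$ be the norm of the restriction to $(0,x)$. Then $Q(S_2\ge x)\|g\|_x^2\le\|\phi\|_\mu^2$, so $\|g\|_x<\infty$. Also $\|g(\cdot-s)\|_x\le e^{-s/2}\|g\|_x$ for $s\geq0$. Choose $M$ with $(m-1)e^{-M/2}\le1/2$. If $S_2>M$, then $\|A_Sg\|_x\ge\|g\|_x/2$. Hence
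\[
\tfrac14\,Q(S_2>M)\,\|g\|_x^2\le\|\phi\|_\mu^2\quad\text{for all }x,
\]
and $g\in\cH$.

For bounded $g$, the limit of $\sqrt k\,(\mu_{\theta_{k,t}}-\mu)(Ag)$ equals $\mu(\ell_tAg)$. By \eqref{mean} it also equals $c\langle s_t,g\rangle$. Both expressions are continuous in $g\in\cH$, which proves the first part of \eqref{proj}. By \eqref{B}, \eqref{L} and the density of the range of $B$,
\[
\|\Pi\ell_t\|_\mu^2=\sup_{g\in\cH}\{2\mu(\ell_tAg)-\|Ag\|_\mu^2\}=\sup_{g\in\cH}\{2\langle s_{Lt},Bg\rangle-\|Bg\|^2\}=\|s_{Lt}\|^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:smooth}
For every $Q$ there are regular $Q_\epsilon$ such that, as $\epsilon\downarrow0$, $Q_\epsilon\to Q$ weakly and $\rho_\epsilon(a)\to\rho(a)$ for all $a>0$. Here $\rho_\epsilon$ is \eqref{rho} for $Q_\epsilon$.
\end{lem}

\begin{proof}
Let $\xi=(\xi_1,\ldots,\xi_m)$ be standard normal and independent of $S$. Put $M=\max_j(\epsilon\xi_j-S_j)$, and let $S^\epsilon$ be the increasing rearrangement of $(M+S_j-\epsilon\xi_j)_j$. Define
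\[
Q_\epsilon(\cdot)=\E(e^M;\,S^\epsilon\in\cdot\,)/\E e^M .
\]
Since $|M|\le\epsilon|\xi|$, dominated convergence gives $Q_\epsilon\to Q$. Condition (a) holds because $S_2^\epsilon\ge\epsilon(\xi_1-\max_{j\ge2}\xi_j)$.

Give $x\in\R$ the measure $e^{-x}dx/\E e^M$. The substitution $z=x+M$ shows that a cluster under $Q_\epsilon$ consists of the positive values among $x-S_j+\epsilon\xi_j$, on the set where there is at least one. Thus $q_r$ is either zero or a mixture of Gaussian densities with covariance $\epsilon^2I$, which is smooth and positive. The vector $\nabla\log q_r$ is the conditional mean, given the cluster, of the components of $-\xi/\epsilon$ that belong to its points. By Jensen's inequality, for $\delta<1$,
\[
\sum_{r=1}^m\int_{z_1>\cdots>z_r>0}e^{\delta z_1}\frac{|\nabla q_r|^2}{q_r}\,dz
\le\frac{\E\big\{|\xi|^2\int_{-M}^\infty e^{\delta(x+M)-x}dx\big\}}{\epsilon^2\,\E e^M}
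=\frac{\E(|\xi|^2e^M)}{\epsilon^2(1-\delta)\,\E e^M}<\infty ,
\]
where terms with $q_r\equiv0$ are omitted. This proves (b).

Finally, $c_\epsilon=c\,e^{\epsilon^2/2}/\E e^M\to c$, and $f_\epsilon(\omega)=\E|\sum_je^{(1/2+i\omega)(\epsilon\xi_j-S_j)}|^2/\E e^M$. Separating the diagonal terms from the others gives
\[
f_\epsilon(\omega)/c_\epsilon=1+\{f(\omega)/c-1\}\,e^{-\epsilon^2(1/4+\omega^2)} .
\]
This lies between $1$ and $f(\omega)/c$ and tends to $f(\omega)/c$. Since $\log f$ is $\pi_a$-integrable, dominated convergence gives $\rho_\epsilon(a)\to\rho(a)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:regular}}

\begin{proof}[Proof of Theorem \ref{thm:main} and Theorem \ref{thm:regular}(i)]
Let $\psi=\gamma$ or, if $\gamma_0<0$, let $\psi$ be a smooth function of $(\gamma,\tau)$. We show that $\Rpool(\psi)=V_Q(\psi)$. Whatever $Q$ is, the personal bests are distributed as the pooled list for $m=1$, so this also gives $\Rbest(\psi)=V_0(\psi)$. Theorem \ref{thm:main} then follows from \eqref{V} and Lemma \ref{lem:ineq}.

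\emph{Lower bound.} First let $Q$ be regular and held fixed. By Theorem \ref{thm:general} and Lemmas \ref{lem:dqm} and \ref{lem:info}, the pooled list is locally asymptotically normal at $\theta_0$, with the nonsingular information form $t\mapsto\|s_{Lt}\|^2$. The local asymptotic minimax theorem \citep{H1972} states that in such a model the limiting maximal mean squared error over any neighborhood of $\theta_0$ is at least the inverse information for $\psi$. Here that is $V_Q(\psi)$.

For general $Q$, every $\cN$ contains the product of a neighborhood of $\theta_0$ and $\{Q_\epsilon\}$ for all small $\epsilon$. By Lemma \ref{lem:smooth} and \eqref{L}, $V_{Q_\epsilon}(\psi)\to V_Q(\psi)$. Hence $\Rpool(\psi)\ge V_Q(\psi)$.

\emph{Upper bound.} Let $s^1,s^2,s^3$ be a basis of $\{s_t:t\in\R^3\}$. Given $\delta>0$, choose $g_i\in C_c^\infty(0,\infty)$ with $\|Bg_i-s^i\|\le\delta$. Let $\bar g$ be $k^{-1}$ times the sum of $(g_1,g_2,g_3)$ over the pooled list, and put $G(\theta)=\E_{\theta,Q}\,\bar g$. By \eqref{mean}, $G$ is smooth near $\theta_0$. Its derivative in the direction $t$ has components $c\langle g_i,s_t\rangle=\langle Bg_i,s_{Lt}\rangle$, so it is invertible for small $\delta$. Take $\Psi\in C_c^\infty(\R^3)$ equal to $\psi\circ G^{-1}$ near $G(\theta_0)$, and let $T=\Psi(\bar g)$.

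Replacing $Q$ by $Q'$ affects $\E\bar g$ only by multiplying $\beta$ by $c'/c$, and $c'$ is continuous in $Q'$. As $\psi$ does not depend on $\beta$, we have $\Psi(\E_{\theta,Q'}\bar g)=\psi(\theta)$ on a small neighborhood $\cN$. The fourth central moments of $\bar g$ are $O(k^{-2})$ uniformly on $\cN$, because the $Ag_i$ are bounded. Taylor's formula gives, uniformly on $\cN$,
\[
k\,\E\{T-\psi(\theta)\}^2=k\var\{\nabla\Psi(\E\bar g)^\top\bar g\}+O(k^{-1/2}).
\]
The leading term does not depend on $k$. It is continuous in $(\theta,Q')$, because the $g_i$ are continuous with compact support in $(0,\infty)$. At $(\theta_0,Q)$ it equals $\|Ag\|_\mu^2=\|Bg\|^2$, where $g$ is the linear combination of the $g_i$ determined by
\[
\langle Bg,s_{Lt}\rangle=\dot\psi(t)\quad\text{for all }t .
\]
As $\delta\to0$, $Bg$ converges to the element of $\{s_t\}$ that satisfies these equations. The squared norm of that element is $V_Q(\psi)$. Hence $\Rpool(\psi)\le V_Q(\psi)$, and this remains true if $Q'=Q$ is held fixed.
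\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}(ii)]
Let $x'>x$. Choose $t$ with $\dot\tau(t)=x'$ and $\|s_{Lt}\|=x'/V_Q(\tau)^{1/2}$. The events $\{U_k\ge\tau_{k,t}\}$ have limiting probability at least $1-\alpha$ under $P_{k,t,0}$. By \eqref{lan}, \eqref{proj} and the Neyman--Pearson lemma, their limiting probability under $P_{k,0,0}$ is at least $\Phi(\Phi^{-1}(1-\alpha)-\|s_{Lt}\|)$. For large $k$ they are contained in the event in \eqref{cb}. Let $x'\downarrow x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}(iii)]
We build an artificial pooled list from the personal bests. For each personal best $y$ draw an independent $S$ from $Q$, and form the cluster of the positive values among $y_{\theta_0}(z_{\theta_0}(y)-S_j)$. A personal best at or beyond the endpoint under $\theta_0$ forms a cluster by itself. Then pool these clusters.

Under $P_{k,t,b}$ the personal bests have score $s_t+b$. Given its maximum $z_1$, an artificial cluster has the same law as a cluster under $\mu$. So the artificial clusters form a Poisson process with score $(s_t+b)(z_1)$. The true clusters under $P_{k,t',b}$ have score $\ell_{t'}+b(z_1)$.

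Let $K=c^{-1}\E A_S^*$. For $s,g\in\cH$ we have $\mu\{s(z_1)\,Ag\}=c\langle Ks,g\rangle$, and $Ke_w=c^{-1}\E D_S(w)\,e_w$. By Lemma \ref{lem:tri}, $Ks_t=s_{t'}$ for some $t'$ with
\[
\dot\gamma(t')=\dot\gamma(t),\qquad\dot\tau(t')=\kappa\,\dot\tau(t).
\]
By Lemma \ref{lem:info}, the two scores above have the same projection on $\cA$. By Theorem \ref{thm:general}, the total variation distance between the artificial list under $P_{k,t,b}$ and the true pooled list under $P_{k,t',b}$ tends to zero.

Let $\tilde T_k$ be $T_k$ applied to the artificial list, and write $\tau_0=\tau_{k,0}$. Under $P_{k,t,b}$ we obtain $\sqrt k\,(\tilde T_k-\tau_0)\xrightarrow{d}W+\kappa\dot\tau(t)$. So $T_k'=\tau_0+(\tilde T_k-\tau_0)/\kappa$ has the stated property. For $\gamma$ take $T_k'=\tilde T_k$.

Finally, $\kappa=\E\sum_je^{-(1+\gamma_0)S_j}/\E\sum_je^{-S_j}\ge1$ for $\gamma_0<0$. A regular $Q$ has $S_2>0$ almost surely, so the inequality is strict if $Q(S_2<\infty)>0$.
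\end{proof}

\end{document}
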